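\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{myprob}{Problem}[section]
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycor}{Corollary}[section]
\newtheorem{myassump}{Assumption}[section]
\newtheorem{myremark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\dg}{\operatorname{dg}}
\title{\bf Linear-Quadratic Stochastic Differential Games with Common Noise on Networks: the Exact Size of the Direct Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad The direct method for linear-quadratic mean field games rests on a decoupling form that reduces the $N$-player Riccati system to a few matrix equations. For multiplicative noise, Si and Shi use five equations where earlier work used four. This paper explains that number and computes it when the population average is replaced by an average over any strongly connected weighted network. We treat games with deterministic time-varying coefficients whose Riccati systems are solvable. First, we find the smallest decoupling form valid for all such games on a given network, for open-loop and for linear closed-loop equilibria. The closed-loop gains span exactly the coherent algebra of the network, and the open-loop gains span an explicit subalgebra. With three or more agents, the open-loop form has at least five terms, with equality only for mean field interaction. Next, we prove that two agents have the same closed-loop cost in every game if and only if the Weisfeiler--Leman algorithm does not separate them. One fixed game performs this test on all networks with rational weights. Finally, we construct arbitrarily large regular graphs on which the open-loop system always reduces to at most 384 equations and all agents pay the same cost. On the same graphs the closed-loop system has no reduction, and in one fixed game no two agents pay the same cost.

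\section{Introduction}

{\it Mean field games} (MFGs) were introduced by Lasry and Lions \cite{LL} and by Huang et al.\ \cite{HMC} to describe competition in large populations. The direct method solves the game with $N$ agents first and passes to the limit afterwards. In the {\it linear-quadratic} (LQ) case, the first step produces a Riccati system with $N^3$ matrix unknowns. The method is practical because a well-chosen decoupling form reduces them to a handful.

The size of that form depends on the model. For closed-loop equilibria, Huang and Zhou \cite{HZ} need three matrices, and Huang and Yang \cite{HY} need four when the diffusion is controlled. For open-loop equilibria, Si and Shi \cite{SS} allow the state, the control and the average state in both the private and the common noise. They add a fifth matrix $S_N$ to the form of Liang et al.\ \cite{LWZ}. Each of these forms is proposed and then verified. The term $S_N$ disappears in the limit, so the MFG itself does not explain it.

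On networks, the known reductions are mainly spectral. Lacker and Soret \cite{LS} solve a flocking game with additive noise on vertex-transitive graphs, and express its value through the Laplacian eigenvalues. Hu et al.\ \cite{HLZ} extend the construction to a wider class of games on the same graphs. Feng et al.\ \cite{FFI} treat directed chains, and Gao et al.\ \cite{GCH} decompose graphon Riccati equations along eigenspaces. To our knowledge, the smallest possible reduction has not been determined for general networks.

In this paper, we ask which operation creates $S_N$, and what the same operation creates on other networks. It is the entrywise product of matrices, and this connects the direct method with the graph isomorphism test of Weisfeiler and Leman \cite{WL}. Our contributions are the following.
\begin{itemize}
\item We determine the smallest decoupling form, and the span of the equilibrium gains, on every strongly connected network (Theorems \ref{closure} and \ref{minimal}). Minimality refers to the class of all games with time-varying coefficients. It is already forced by scalar states in the open-loop case and by three-dimensional states in the closed-loop case. In particular, the five terms of \cite{SS} are all needed for $N\ge3$.
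\item We characterize the pairs of agents that have the same equilibrium cost in every game (Theorem \ref{costs}). In the closed-loop case the answer is Weisfeiler--Leman equivalence. In contrast with \cite{LS}, the spectrum does not determine the cost, even on vertex-transitive graphs.
\item We show that the two information structures can be very far apart (Theorem \ref{separation}). On some graphs the open-loop form has bounded size, while the closed-loop form has all $N^3$ terms.
\end{itemize}

Several tools come from elsewhere. Reduction by invariant algebras is familiar in optimization \cite{PP}. Our open-loop algebra is an instance of the $S$-partially coherent algebras of Man\v{c}inska et al.\ \cite{MRV}. Graphs with few eigenvalues and large coherent algebras appear in van Dam et al.\ \cite{DGK}; Theorem \ref{separation} requires the open-loop algebra to stay small as well. The lower bounds use Krener's accessibility theorem \cite{Krener}, with the coefficients of the game acting as controls.

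Section 2 sets up the model and the two problems. Section 3 solves them. Section 4 applies the results to production networks, and Section 5 concludes.

\section{Problem formulation}

We write $\circ$ for the entrywise product, $\otimes$ for the Kronecker product, $e_i$ for the standard basis vectors, and $|x|_Q^2=\langle Qx,x\rangle$. An {\it algebra} is a linear space of square matrices that contains $I$ and is closed under multiplication. It contains the inverse of each of its invertible elements. The algebra of polynomials in a matrix $H$ is $\R[H]$.

Let $W_0,W_1,\dots,W_N$ be independent scalar Brownian motions. Agent $i$ has state $x_i\in\R^n$ and control $u_i\in\R^k$, and interacts with the weighted average $z_i=\sum_jH_{ij}x_j$. The dynamics are
\begin{equation}\label{state}
\begin{aligned}
dx_i={}&(Ax_i+Bu_i+Ez_i)\,dt+(Cx_i+Du_i+Fz_i)\,dW_i\\
&+(\widetilde Cx_i+\widetilde Du_i+\widetilde Fz_i)\,dW_0,\qquad x_i(0)=\xi_i,
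\end{aligned}
\end{equation}
and the cost functional is
\begin{equation}\label{cost}
\cJ_i=\frac12\mathbb E\Big[\int_0^T\big(|x_i-\Gamma_1z_i|_Q^2+|u_i|_R^2\big)dt+|x_i(T)-\Gamma_0z_i(T)|_G^2\Big].
\end{equation}
Open-loop controls are square integrable and adapted to all initial states and all noises. The model of \cite{SS} has $H_{ij}=1/N$. We omit its non-homogeneous terms, which do not enter the Riccati system.

\begin{myassump}\label{A1}
The coefficients are bounded deterministic measurable functions of time. The weights $Q,R,G$ are symmetric, with $Q,G\ge0$. The $\xi_i$ are independent, identically distributed, square integrable, and independent of the noises.
\end{myassump}

\begin{myassump}\label{A2}
The matrix $H$ is a direct sum of irreducible stochastic matrices, each of size at least two. We call these its components.
\end{myassump}

Both assumptions hold throughout. A {\it game} is a choice of $n,k,T$, the coefficients and the law of $\xi_i$. It can be played on any {\it network} $H$. We allow several components only in order to compare two networks.

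Let $J_{ij}=1$ if $i$ and $j$ lie in the same component, and $J_{ij}=0$ otherwise. Let $\Lambda$ be the positive diagonal matrix listing the invariant probabilities of the components. The Ces\`aro limit of the powers of $H$ is $J\Lambda$, so
\begin{equation}\label{cesaro}
J\Lambda\in\R[H],\qquad \Lambda=I\circ(J\Lambda).
\end{equation}

The direct method writes the adjoint process of agent $i$ for the state of agent $j$ as $p^i_j=\sum_lP^i_{jl}x_l$. Call $X=(X^i_{jl})_{i,j,l\le N}$ an {\it array}. A {\it decoupling form} for $H$ is a linear space $\mathcal V$ of real arrays such that $P(t)\in\mathcal V\otimes\R^{n\times n}$ for all $t$ and all regular games, in the sense of Section 3.1. In a basis of $\mathcal V$, the Riccati system becomes $\dim\mathcal V$ equations for $n\times n$ matrices. The same definition applies to the closed-loop system.

\begin{myprob}\label{P1}
Find the smallest open-loop and closed-loop decoupling forms for a given network.
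\end{myprob}

\begin{myprob}\label{P2}
Decide when two agents, possibly in different networks, have the same equilibrium cost in every game.
\end{myprob}

\section{Main Result}

\subsection{The $N$-player Nash game and its Riccati systems}

We view an array as a list of matrices $X^1,\dots,X^N$. Transposition and multiplication by a matrix act on each $X^i$. Define
\[
(\Delta X)^i_{jl}=\delta_{jl}X^i_{jj},\qquad \rho(X)_{il}=X^i_{il},\qquad \iota^i=e_ie_i^\top .
\]
Thus $\Delta X$ and $\iota$ are arrays, and $\rho(X)$ is a matrix. The same definitions apply blockwise when the entries are matrices. We have $\rho(\iota)=I$ and $\rho(Xb)=\rho(X)b$.

Stack the states and the controls into vectors $x$ and $u$, and put
\[
\mathbf A=I\otimes A+H\otimes E,\quad \mathbf C=I\otimes C+H\otimes F,\quad \widetilde{\mathbf C}=I\otimes\widetilde C+H\otimes\widetilde F .
\]
Let $\mathbf B=I\otimes B$, and define $\mathbf D,\widetilde{\mathbf D},\mathbf R$ in the same way. Let
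\[
\mathbf Q=(I-H\otimes\Gamma_1)^\top(\iota\otimes Q)(I-H\otimes\Gamma_1),
\]
and define $\mathbf G$ likewise from $G$ and $\Gamma_0$. Given $P$, write $\rho=\rho(P)$, let $\rho_d$ be its block diagonal part, and set
\begin{equation}\label{gain}
\begin{aligned}
\mathcal R(P)&=\mathbf R+\mathbf D^\top\rho_d\mathbf D+\widetilde{\mathbf D}^\top\rho\widetilde{\mathbf D},\\
\Theta(P)&=-\mathcal R(P)^{-1}\big(\mathbf B^\top\rho+\mathbf D^\top\rho_d\mathbf C+\widetilde{\mathbf D}^\top\rho\widetilde{\mathbf C}\big).
\end{aligned}
\end{equation}
For a gain $\Theta$, put $\mathbf A_\Theta=\mathbf A+\mathbf B\Theta$, $\mathbf C_\Theta=\mathbf C+\mathbf D\Theta$ and $\widetilde{\mathbf C}_\Theta=\widetilde{\mathbf C}+\widetilde{\mathbf D}\Theta$.

The {\it open-loop system} is
\begin{equation}\label{OL}
\dot P+P\mathbf A_\Theta+\mathbf A^\top P+\mathbf C^\top(\Delta P)\mathbf C_\Theta+\widetilde{\mathbf C}^\top P\widetilde{\mathbf C}_\Theta+\mathbf Q=0,\qquad P(T)=\mathbf G,
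\end{equation}
with $\Theta=\Theta(P)$. For any bounded gain $\Theta$, It\^o's formula shows that the feedback $u=\Theta x$ has costs $\cJ_i=\frac12\mathbb E\langle Z^i(0)\xi,\xi\rangle$, where $Z(T)=\mathbf G$ and
\begin{equation}\label{CL}
\dot Z+Z\mathbf A_\Theta+\mathbf A_\Theta^\top Z+\mathbf C_\Theta^\top(\Delta Z)\mathbf C_\Theta+\widetilde{\mathbf C}_\Theta^\top Z\widetilde{\mathbf C}_\Theta+\Theta^\top(\iota\otimes R)\Theta+\mathbf Q=0 .
\end{equation}
Each $Z^i$ is symmetric. The {\it closed-loop system} is \eqref{CL} with $\Theta=\Theta(Z)$.

A game is {\it open-loop regular} on $H$ if each $\cJ_i$ is convex in $u_i$ and \eqref{OL} has a solution on $[0,T]$ with $\mathcal R(P)^{-1}$ bounded. It is {\it closed-loop regular} if the closed-loop system has a solution on $[0,T]$ with $\mathcal R(Z)^{-1}$ bounded and
\[
R_i:=R+D^\top Z^i_{ii}D+\widetilde D^\top Z^i_{ii}\widetilde D\ge0\qquad\text{for all }i.
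\]

\begin{mylem}\label{verify}
(i) In an open-loop regular game, $u=\Theta(P)x$ is the unique open-loop Nash equilibrium.

(ii) In a closed-loop regular game, the feedback $u=\Theta(Z)x$ is a closed-loop Nash equilibrium.
\end{mylem}

\begin{proof}
(i) For any profile $u$, let $p^i$ solve the backward equation
\[
dp^i=-\Big(\mathbf A^\top p^i+\mathbf C^\top\sum_{l\ge1}(\iota^l\otimes I)q^{i,l}+\widetilde{\mathbf C}^\top q^{i,0}+\mathbf Q^ix\Big)dt+\sum_{l\ge0}q^{i,l}dW_l,
\]
with $p^i(T)=\mathbf G^ix(T)$. As in \cite[Theorem 3.1]{SS}, the gradient of $\cJ_i$ in $u_i$ is $Ru_i+B^\top p^i_i+D^\top q^{i,i}_i+\widetilde D^\top q^{i,0}_i$. By convexity, $u$ is an equilibrium exactly when all these gradients vanish.

Let $\sigma_l$ be the coefficient of $dW_l$ in $dx$. Put $v=u-\Theta x$, $\hat p^i=p^i-P^ix$ and $\hat q^{i,l}=q^{i,l}-P^i\sigma_l$. By \eqref{OL}, $(\hat p^i,\hat q^i)$ solves the same backward equation, with zero terminal value and with $\mathbf Q^ix$ replaced by
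\[
\big(P^i\mathbf B+\mathbf C^\top(\Delta P)^i\mathbf D+\widetilde{\mathbf C}^\top P^i\widetilde{\mathbf D}\big)v .
\]
By \eqref{gain}, the gradient equals $(\mathcal Rv)_i+B^\top\hat p^i_i+D^\top\hat q^{i,i}_i+\widetilde D^\top\hat q^{i,0}_i$. If $v=0$, then $(\hat p,\hat q)=0$ and the gradients vanish. Conversely, if they vanish, then $v$ is a bounded linear function of $(\hat p,\hat q)$. The backward system is then linear and homogeneous, so $(\hat p,\hat q)=0$ and $v=0$.

(ii) Let agent $i$ use $(\Theta x)_i+v$ while the others keep their feedbacks, and apply It\^o's formula to $\langle Z^ix,x\rangle$. The terms linear in $v$ cancel by \eqref{gain}. Hence the cost of agent $i$ increases by $\frac12\mathbb E\int_0^T|v|^2_{R_i}dt\ge0$.
\end{proof}

From now on, the closed-loop equilibrium means the linear one in (ii). The lower bounds will use only the following {\it elementary games}:
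\begin{equation}\label{elem}
\begin{aligned}
dx_i&=(Ax_i+Ez_i+Bu_i)\,dt+Cx_i\,dW_i,\\
\cJ_i&=\frac12\mathbb E\int_0^{1/10}\big(|x_i|_Q^2+u_i^2\big)dt .
\end{aligned}
\end{equation}
Here $k=1$, the $\xi_i$ are standard Gaussian vectors, and $A,B,C,E,Q$ have operator norm at most one. The costs are $\cJ_i=\frac12\operatorname{tr}Z^i(0)$.

\begin{mylem}\label{exist}
Every elementary game is regular in both senses on every network.
\end{mylem}

\begin{proof}
Here $\mathcal R=I$ and the costs are convex. Use the norm $\|X\|=\max_i\sum_{j,l}|X^i_{jl}|$, with the operator norm on blocks. Since $H$ is stochastic, the maps $X\mapsto XH$, $X\mapsto H^\top X$ and $\Delta$ do not increase this norm. The absolute row sums of $\rho(X)$ are at most $\|X\|$. In either system, the quantity $y=\max(\|P\|,\|Z\|)$, with $P$ omitted in the closed-loop case, therefore grows in reversed time at rate at most $1+5y+3y^2$. It starts at $0$, so it stays below $1$ for a time $1/10$.
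\end{proof}

\subsection{The smallest decoupling forms}

We attach two algebras to the network.
\begin{itemize}
\item $\cO=\cO(H)$ is the smallest algebra that contains $H$ and is closed under $b\mapsto a\circ b$ and $b\mapsto a^\top\circ b$ for every $a\in\R[H]$.
\item $\cC=\cC(H)$ is the smallest algebra that contains $H$ and is closed under transposition and under all entrywise products.
\end{itemize}
Clearly $\R[H]\subset\cO\subset\cC$, and their elements vanish between different components. By \eqref{cesaro}, $\cO$ contains $\Lambda$ and $J$, hence also $H^\top=H^\top\circ J$. So $\cO^\top$ has the defining properties of $\cO$, and $\cO^\top=\cO$. For irreducible $H$, the algebra $\cC$ is the {\it coherent algebra} of $H$. We write $\dg\cO=\{(b_{ii})_{i\le N}:b\in\cO\}$, and define $\dg\cC$ likewise.

For $N\times N$ matrices $m,a,b$, define the array
\[
[m;a,b]^i_{jl}=\sum_sm_{is}a_{sj}b_{sl}.
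\]
Then $\iota=[I;I,I]$, and direct computation gives
\begin{equation}\label{rules}
\begin{gathered}
c^\top[m;a,b]c'=[m;ac,bc'],\\
\Delta[m;a,b]=[m(a\circ b);I,I],\qquad
\rho[m;a,b]=(m\circ a^\top)b .
\end{gathered}
\end{equation}
Set
\[
\begin{aligned}
\cT_o&=\spn\{[m;a,b]:m,b\in\cO,\ a\in\R[H]\},\\
\cT_c&=\spn\{[m;a,b]:m,a,b\in\cC\}.
\end{aligned}
\]

\begin{mythm}\label{closure}
In every open-loop regular game,
\[
P(t)\in\cT_o\otimes\R^{n\times n},\qquad \Theta(t)\in\cO\otimes\R^{k\times n},\qquad (\cJ_i)_{i\le N}\in\dg\cO .
\]
In every closed-loop regular game, the same holds with $Z,\cT_c,\cC$ in place of $P,\cT_o,\cO$.
\end{mythm}

\begin{proof}
By \eqref{rules}, $\cT_o$ is stable under $\Delta$, under left multiplication by $H^\top$ and under right multiplication by $\cO$. Also $\rho(\cT_o)=\cO$. Suppose $P\in\cT_o\otimes\R^{n\times n}$ and $\mathcal R(P)$ is invertible. Then $\mathcal R(P)^{-1}\in\cO\otimes\R^{k\times k}$, so $\Theta(P)\in\cO\otimes\R^{k\times n}$. Hence the vector field of \eqref{OL} is tangent to $\cT_o\otimes\R^{n\times n}$, and this space contains $\mathbf G$. The field is uniformly Lipschitz in a tube around the solution. By Gronwall's inequality, the distance from $P(t)$ to the space stays zero.

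Let $\Xi$ be $\mathbb E[xx^\top]$ with the blocks between different components set to zero. It solves
\begin{equation}\label{moment}
\dot\Xi=\mathbf A_\Theta\Xi+\Xi\mathbf A_\Theta^\top+(\mathbf C_\Theta\Xi\mathbf C_\Theta^\top)_d+\widetilde{\mathbf C}_\Theta\Xi\widetilde{\mathbf C}_\Theta^\top ,
\end{equation}
with $\Xi(0)=I\otimes\operatorname{Cov}(\xi_1)+J\otimes(\mathbb E\xi_1)(\mathbb E\xi_1)^\top$. Since $\cO$ is closed under transposition and under $b\mapsto I\circ b$, we get $\Xi(t)\in\cO\otimes\R^{n\times n}$. The cost $\cJ_i$ is a linear functional, the same for each $i$, of the $i$-th diagonal blocks of $\Theta\Xi\Theta^\top$ and of $(I-H\otimes\Gamma)\Xi(I-H\otimes\Gamma)^\top$ with $\Gamma=\Gamma_0,\Gamma_1$. So the cost vector lies in $\dg\cO$.

The closed-loop proof is the same, because $\cT_c$ is also stable under left multiplication by $\cC$.
\end{proof}

Next, we show that none of these spaces can be made smaller. We regard the Riccati system in reversed time as a control system whose inputs are the coefficients.

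\begin{mylem}\label{access}
Let $\{f_\theta\}$ be a family of polynomial vector fields on a finite-dimensional space, containing the zero field. Suppose its linear span is spanned by constant fields $c$, linear fields $\ell$ and quadratic fields $y\mapsto q(y,y)$, with $q$ symmetric and bilinear. Let $\cK$ be the smallest subspace that contains every $c$ and is closed under every $\ell$ and $q$. For $T>0$, the points reached from $0$ at time $T$ with piecewise constant $\theta$ lie in $\cK$, and form a set with nonempty interior in $\cK$.
\end{mylem}

\begin{proof}
All the fields are tangent to $\cK$, so we restrict them to $\cK$. The Lie bracket with a constant field is differentiation in that direction. Hence the constant fields in the generated Lie algebra form a subspace that contains every $c$ and is closed under every $\ell$ and $q$. This subspace is $\cK$.

Krener's theorem \cite{Krener} states the following. If the Lie algebra of a family of smooth fields spans the tangent space everywhere, then the points reached from a given point in time at most $T$, by concatenating forward trajectories, form a set with nonempty interior. It applies here, and the zero field fills any remaining time.
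\end{proof}

\begin{mythm}\label{minimal}
Let the game range over the elementary games with piecewise constant coefficients.

(i) For $n=1$ and open-loop equilibria, the arrays $P(0)$ form a set with nonempty interior in $\cT_o$. The gains span $\cO$, and the cost vectors form a set with nonempty interior in $\dg\cO$.

(ii) For $n=3$ and closed-loop equilibria, the arrays $Z(0)$ form a set with nonempty interior in the symmetric part of $\cT_c\otimes\R^{3\times3}$. The scalar components of the gains span $\cC$, and the cost vectors form a set with nonempty interior in $\dg\cC$.

Consequently, $\cT_o$ and $\cT_c$ are the smallest decoupling forms in Problem \ref{P1}.
\end{mythm}

\begin{proof}[Proof of (i)]
Put $LX=H^\top X+XH$. In reversed time, \eqref{OL} and \eqref{CL} read
\begin{equation}\label{scalar}
\begin{aligned}
P'&=Q\iota+2AP+E\,LP+C^2\Delta P-B^2P\rho,\\
Z'&=Q\iota+2AZ+E\,LZ+C^2\Delta Z-B^2(Z\rho+\rho^\top Z-\rho^\top\iota\rho),
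\end{aligned}
\end{equation}
where $\rho=\rho(P)$ and both arrays start at zero. Each coefficient can be switched on alone, so Lemma \ref{access} applies.

For the first equation, $\cK$ is the smallest space that contains $\iota$ and is closed under $L$, $\Delta$ and
\[
X*Y=X\rho(Y)+Y\rho(X).
\]
By \eqref{rules}, $\cK\subset\cT_o$. Put $\mathcal B=\rho(\cK)$ and $\cK_0=\cK\cap\ker\rho$.

{\it Step 1: splitting $\cK$.} Since $\iota*Y-Y=\iota\rho(Y)$, we have $\cK=\iota\mathcal B\oplus\cK_0$. For $Y\in\cK_0$ and $b\in\mathcal B$ we have $Y*(\iota b)=Yb$, so $\cK_0\mathcal B\subset\cK_0$. From $\Delta(\iota b)=\iota(I\circ b)$ we get $I\circ\mathcal B\subset\mathcal B$.

Now $\rho(L\iota)=H+I\circ H$ lies in $\mathcal B$, and its diagonal part is $2I\circ H$. Hence $H\in\mathcal B$. Subtracting $XH$ from $LX$ then gives $H^\top\iota\in\cK$ and $H^\top\cK_0\subset\cK$.

{\it Step 2: $\mathcal B$ is an algebra.} Define $Y_0=\iota$ and
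\[
Y_r=H^\top Y_{r-1}-\iota\rho(H^\top Y_{r-1}).
\]
By Step 1, $Y_r\in\cK_0$ for $r\ge1$. Consider the Markov chain with transition matrix $H$, started at $i$. By induction, $Y_r^i=w\,e_i^\top$, where $w_j$ is the probability of being at $j$ at time $r$ without having returned to $i$. So $\rho(H^\top Y_r)$ is diagonal, and its $i$-th entry is the probability that the first return takes $r+1$ steps.

By Assumption \ref{A2}, each $i$ lies on a cycle of length between $2$ and $N$. Therefore $Y=Y_1+\dots+Y_{N-1}\in\cK_0$ makes $\delta=\rho(H^\top Y)$ invertible. Let $b$ lie in the algebra generated by $\mathcal B$. Then $Yb\in\cK_0$, and so $\delta b=\rho(H^\top Yb)\in\mathcal B$. Comparing dimensions shows that $\mathcal B$ is an algebra, and that
\begin{equation}\label{onto}
\rho(H^\top\cK_0)=\mathcal B .
\end{equation}
It follows that $\R[H]\subset\mathcal B$, $\cK\mathcal B\subset\cK$ and $H^\top\cK\subset\cK$.

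{\it Step 3: entrywise products.} Let $\mathcal M=\{m:[m;I,I]\in\cK\}$. It contains $I$, and its elements vanish between components. By Step 2, $[m;a,b]\in\cK$ for all $m\in\mathcal M$, $a\in\R[H]$ and $b\in\mathcal B$. Applying $\Delta$ with $m=I$, and $\rho$ with $b=I$, gives
\[
a\circ\mathcal B\subset\mathcal M,\qquad a^\top\circ\mathcal M\subset\mathcal B .
\]
For $a=J\Lambda$ these inclusions say $\mathcal B\Lambda\subset\mathcal M$ and $\Lambda\mathcal M\subset\mathcal B$. By \eqref{cesaro}, $\Lambda$ is an invertible element of $\mathcal B$, so $\mathcal M=\mathcal B$. Thus $\mathcal B$ has the defining properties of $\cO$. We conclude that $\mathcal B=\cO$ and $\cK=\cT_o$.

This proves the claim about $P(0)$. The gain is $-B\rho(P)$, and resetting $B$ to $1$ on $[0,\varepsilon]$ changes $P$ by $O(\varepsilon)$. Hence the gains span $\rho(\cT_o)=\cO$.

{\it Step 4: costs.} Let $\widehat\cK$ be the space of Lemma \ref{access} for the pair of equations \eqref{scalar}. Its first projection is $\cK$. Write $\rho_X=\rho(X)$. The bilinear operation $(X,X')*(Y,Y')$ now has first component $X*Y$ and second component
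\[
X'\rho_Y+\rho_Y^\top X'+Y'\rho_X+\rho_X^\top Y'-\rho_X^\top\iota\rho_Y-\rho_Y^\top\iota\rho_X .
\]
In particular,
\[
2(Y,Y')-(\iota,\iota)*(Y,Y')=(Y-\iota\rho_Y,\,0).
\]
So $\widehat\cK$ contains $\cK_0\times\{0\}$, and hence $L\cK_0\times\{0\}$. By \eqref{onto}, $\cK_0+L\cK_0=\cK$. Thus $\widehat\cK$ contains $\cK\times\{0\}$.

For $b\in\cO$ we have $(\iota b,0)*(\iota,0)=(2\iota b,-\iota b-b^\top\iota)$. Therefore $(0,\iota b+b^\top\iota)\in\widehat\cK$. The linear map $(P,Z)\mapsto(\frac12\operatorname{tr}Z^i)_i$ sends this element to $(b_{ii})_i$. By Theorem \ref{closure}, the same map sends the reachable set, which spans $\widehat\cK$, into $\dg\cO$. So it maps $\widehat\cK$ onto $\dg\cO$. A linear surjection is open, and (i) follows.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $\cK$ be the space of Lemma \ref{access} for the closed-loop system. By \eqref{rules}, it lies in the symmetric part of $\cT_c\otimes\R^{3\times3}$. Let $\epsilon_{\alpha\beta}$ be the $3\times3$ matrix units, and write
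\[
\langle X\rangle_{\alpha\beta}=X\otimes\epsilon_{\alpha\beta}+X^\top\otimes\epsilon_{\beta\alpha},\qquad \mathcal N=\{X:\langle X\rangle_{12}\in\cK\}.
\]
The linear fields given by $A$ show that $\cK$ is invariant under $Z\mapsto(I\otimes g)^\top Z(I\otimes g)$ for $g$ near the identity. This map is polynomial in $g$, so the invariance holds for all $g$. Hence any distinct pair of indices may replace $(1,2)$ in the definition of $\mathcal N$. Moreover, $\mathcal N$ is closed under transposition, and $\langle\mathcal N\rangle_{\alpha\beta}\subset\cK$ for all $\alpha,\beta$. It remains to prove that $\cT_c\subset\mathcal N$.

The constant fields give $\iota\in\mathcal N$. The choice $E=\epsilon_{22}$ gives $\mathcal NH\subset\mathcal N$, and $C=I$ gives $\Delta\mathcal N\subset\mathcal N$. For $B=e_1$, the quadratic field is minus
\[
Z(I\otimes\epsilon_{11})\rho(Z)+\rho(Z)^\top(I\otimes\epsilon_{11})Z-\rho(Z)^\top(\iota\otimes\epsilon_{11})\rho(Z).
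\]
Polarizing this expression at $\langle X\rangle_{12}$ and $\langle Y\rangle_{13}$ gives $\langle X\star Y\rangle_{23}$, where
\[
X\star Y=(X-\iota\rho_X)^\top\rho_Y+\rho_X^\top Y .
\]
So $\mathcal N$ is closed under $\star$.

Let $\mathcal B=\{b:\iota b\in\mathcal N\}$. For $b\in\mathcal B$ we have $(\iota b)\star Y=b^\top Y$. Hence $\mathcal B^\top\mathcal N\subset\mathcal N$ and, by transposition, $\mathcal N\mathcal B\subset\mathcal N$. Thus $\mathcal B$ is an algebra containing $H$. It is closed under $b\mapsto I\circ b$, so $J\in\mathcal B$ by \eqref{cesaro}.

Now take $X=(J-I)\iota\in\mathcal N$. It has $\rho_X=0$, so $X\star Y=\iota(J-I)\rho_Y$. Each component has at least two agents, so $J-I$ is an invertible element of $\mathcal B$. Therefore $\rho(\mathcal N)\subset\mathcal B$.

Finally, let $\mathcal M=\{m:[m;I,I]\in\mathcal N\}$. For $m\in\mathcal M$ and $a,b\in\mathcal B$ we have $[m;a,b]\in\mathcal N$. As in Step 3, this yields
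\[
a\circ b\in\mathcal M,\qquad m\circ a^\top\in\mathcal B .
\]
The choices $b=J$ and $a=J$ give $\mathcal M=\mathcal B$. Then $m=J$ shows that $\mathcal B$ is closed under transposition, and it is closed under $\circ$. So $\cC\subset\mathcal B=\mathcal M$, and $\cT_c\subset\mathcal N$.

The claim about gains follows as in (i). The claim about costs follows from $\frac12\operatorname{tr}\langle\iota b\rangle_{11}^i=b_{ii}$.
\end{proof}

Since the arrays $P(0)$ fill an open subset of $\cT_o$, even a smooth nonlinear parametrization of them needs $\dim\cT_o$ parameters. We now return to the form of \cite{SS}.

\begin{mycor}\label{five}
Let $H$ be irreducible and $N\ge3$. Then $\dim\cT_o\ge5$, with equality if and only if $H\in\spn\{I,J\}$.
\end{mycor}

\begin{proof}
The space $\cT_o$ contains $\iota\cO$, whose elements vanish for $j\ne i$. It also contains $[J;I,I]$, $[I;J\Lambda,I]$ and $[I;J\Lambda,J]$, with entries $\delta_{jl}$, $\Lambda_{jj}\delta_{il}$ and $\Lambda_{jj}$. These three are linearly independent on $\{j\ne i\}$. Thus $\dim\cT_o\ge3+\dim\cO$, and $\cO$ contains $I$, $J$ and $H$. If $H\in\spn\{I,J\}$, then $\cO=\spn\{I,J\}$, and $\cT_o$ is spanned by $\delta_{ij}\delta_{il}$, $\delta_{ij}$, $\delta_{il}$, $\delta_{jl}$ and $1$.
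\end{proof}

\begin{myremark}
For $H=J/N$, the form of \cite{SS} is
\[
p^i_i=P_Nx_i+K_Nx^{(N)},\qquad p^i_j=\Pi_Nx_i+S_Nx_j+M_Nx^{(N)}\quad(j\ne i),
\]
where $x^{(N)}$ is the population average. Here $S_N$ is the coefficient of $\delta_{jl}=\Delta[I;J,J]$. It is created by $\Delta$, that is, by multiplicative private noise. The common noise enters \eqref{OL} only through ordinary matrix products.

In $[m;a,b]$, the factor $a$ carries the effect of a deviation and $b$ carries the equilibrium state. Private noise multiplies the two entry by entry. In open loop nobody reacts to a deviation, which is why $a$ stays in $\R[H]$.
\end{myremark}

\subsection{Comparison with the Weisfeiler--Leman method}

The two-dimensional Weisfeiler--Leman algorithm \cite{WL} colors the ordered pairs of agents of an irreducible network. It starts from $c_0(i,j)=(\delta_{ij},H_{ij},H_{ji})$ and sets
\[
c_{r+1}(i,j)=\Big(c_r(i,j),\ \text{the multiset of }\big(c_r(i,l),c_r(l,j)\big)\text{ over all }l\Big).
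\]
Let $i$ and $i'$ be agents of irreducible networks $H$ and $H'$, which may coincide. They are {\it WL-equivalent} if $c_r(i,i)=c_r(i',i')$ for all $r$. They are {\it $\cO$-equivalent} if $b_{ii}=b_{i'i'}$ for all $b\in\cO(H\oplus H')$.

The following standard fact links the algorithm to $\cC$: the indicators of the stable color classes of $H$ and $H'$, taken together, span $\cC(H\oplus H')$. Indeed, entrywise polynomials isolate level sets, so by induction each indicator lies in this algebra. Conversely, stability says that their span is closed under matrix products, and it clearly has the other defining properties.

\begin{mythm}\label{costs}
(i) Two agents have the same open-loop cost in every game that is open-loop regular on both networks if and only if they are $\cO$-equivalent.

(ii) They have the same closed-loop cost in every game that is closed-loop regular on both networks if and only if they are WL-equivalent.

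(iii) In each case one game suffices for all networks with rational weights. More precisely, consider the elementary games with continuous coefficients, with $n=1$ in case (i) and $n=3$ in case (ii). For a residual set of these games, two agents of such networks have equal costs only if they are equivalent.
\end{mythm}

\begin{proof}
A game on $H\oplus H'$ splits into the games on $H$ and $H'$. So (i) and (ii) follow from Theorems \ref{closure} and \ref{minimal} applied to $H\oplus H'$.

For (iii), the continuous coefficient functions allowed in \eqref{elem} form a closed convex subset $\mathcal X$ of a Banach space. Fix two inequivalent agents, and let $\phi$ be the difference of their costs. By Theorem \ref{minimal}, $\phi\ne0$ for some piecewise constant coefficients. By approximation in $L^1$, $\phi(\theta_1)\neq0$ for some $\theta_1\in\mathcal X$.

The Riccati systems are polynomial in the unknowns and the coefficients, and are solvable by Lemma \ref{exist}. Hence $\phi$ is continuous on $\mathcal X$ and real analytic on each segment. Using the segments that end at $\theta_1$, we see that $\{\phi\ne0\}$ is open and dense. There are countably many pairs of agents in networks with rational weights. Baire's theorem completes the proof.
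\end{proof}

\section{An application to production networks}

In the production planning example of \cite{SS}, every manufacturer exchanges inventory with the whole population. Suppose instead that manufacturers trade only with their neighbors in a connected graph, and suffer private shocks proportional to their stock. Model \eqref{elem} describes this, with $x_i$ the inventory and $u_i$ the production rate. For a regular graph with adjacency matrix $\mathsf A$, we take $H$ to be $\mathsf A$ divided by the degree. When $H$ is symmetric, $\mathsf E_0,\mathsf E_1,\dots$ denote its spectral projections.

We first count the equations on distance-regular graphs. For these graphs $\R[H]$ is closed under $\circ$, and the {\it Krein parameters} are defined by $\mathsf E_r\circ\mathsf E_s=N^{-1}\sum_tq_{rs}^t\mathsf E_t$; see \cite{BCN}.

\begin{mypro}
On a distance-regular graph, $\cT_o=\cT_c$, and its dimension is the number of nonzero Krein parameters. It is at most $15$ for a strongly regular graph. It equals $\binom{d+3}{3}$ for the hypercube with $N=2^d$ vertices.
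\end{mypro}

\begin{proof}
Here $\cO=\cC=\R[H]$, so both spaces are spanned by the arrays $[\mathsf E_r;\mathsf E_s,\mathsf E_t]$. As in Cameron et al.\ \cite{CGS}, these are pairwise orthogonal, with squared norms
\[
\sum_{j,l}(\mathsf E_r\circ\mathsf E_s\circ\mathsf E_t)_{jl}=N^{-1}q_{rs}^t\operatorname{rank}\mathsf E_t .
\]
Let $\mathsf E_0=J/N$. If one index is $0$, the norm vanishes unless the other two agree. With three projections, at most $1+6+8=15$ triples remain.

On the hypercube, expand the projections in Walsh characters. The norm is nonzero exactly when some three subsets of $\{1,\dots,d\}$, of sizes $r,s,t$, have empty symmetric difference. This means $(r,s,t)=(\beta+\gamma,\alpha+\gamma,\alpha+\beta)$ for nonnegative integers with $\alpha+\beta+\gamma\le d$.
\end{proof}

Next, we show that multiplicative private noise is what takes the costs beyond the spectrum.

\begin{mypro}
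(i) On vertex-transitive graphs, the equilibrium costs of a regular game with $C=D=F=0$ depend on the graph only through its spectrum. This holds for both information structures.

(ii) There are two cospectral vertex-transitive graphs on $27$ vertices that have different open-loop costs in a scalar game \eqref{elem}, and different closed-loop costs in a game \eqref{elem} with $n=3$.
\end{mypro}

\begin{proof}
(i) The operator $\Delta$ is now absent from \eqref{OL} and \eqref{CL}. Each $\mathsf E_r$ has constant diagonal, so
\[
\rho[I;\mathsf E_r,\mathsf E_s]=N^{-1}(\operatorname{rank}\mathsf E_r)\,\mathsf E_s .
\]
As in Theorem \ref{closure}, the solution stays in the span of the arrays $[I;\mathsf E_r,\mathsf E_s]$. The equations for its coefficients involve only the eigenvalues and their multiplicities. The same is true of \eqref{moment}, written in the basis $\mathsf E_r$, and hence of the costs.

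(ii) We use a known cospectral pair \cite{DHKS}. The grid $\{0,1,2\}^3$ has $27$ points and $27$ axis-parallel lines. Let $\mathsf N$ be their incidence matrix. The graphs with adjacency matrices $\mathsf N^\top\mathsf N-3I$ and $\mathsf N\mathsf N^\top-3I$ are cospectral, connected, vertex-transitive and $6$-regular.

In the graph on points, the nonzero entries in a row of $\mathsf A^2$ are one $6$, twelve $2$'s and six $1$'s. In the graph on lines, they are one $6$, four $3$'s and eighteen $1$'s. So the diagonal entries of $(\mathsf A^2\circ\mathsf A^2)\mathsf A^2$ are $318$ in one graph and $342$ in the other. The agents are neither $\cO$-equivalent nor WL-equivalent, and Theorem \ref{costs}(iii) applies.
\end{proof}

Finally, we show that a small open-loop form does not require any symmetry of the network.

\begin{mythm}\label{separation}
For every prime $p\ge19$, there is a connected regular simple graph with $N=8(p^2+p+1)$ vertices that has the following properties.

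(i) $\dim\cO\le8$ and $\dim\cT_o\le384$. In every open-loop regular game, all agents have the same cost.

(ii) $\cC=\R^{N\times N}$ and $\dim\cT_c=N^3$. In each closed-loop game of Theorem \ref{costs}(iii), no two agents have the same cost.
\end{mythm}

\begin{proof}
{\it Step 1: the graph.} Put $v=p^2+p+1$ and $\kappa=p+1$, and let $J_r$ denote the $r\times r$ matrix of ones. In the projective plane over $\mathbb F_p$, choose lines $\ell_1,\dots,\ell_4$ with no three concurrent. For $a=1,\dots,4$, choose a set $\mathsf S_a$ of $a+1$ points of $\ell_a$ that avoids the other three lines. Let $\sigma_a$ permute $\mathsf S_a$ in one cycle and fix all other points.

Put $\mathsf N_a(\ell,y)=1$ if $\sigma_ay\in\ell$, and $\mathsf N_a(\ell,y)=0$ otherwise. Each $\mathsf N_a$ is an incidence matrix of the plane, so
\[
\mathsf N_a\mathsf N_a^\top=\mathsf N_a^\top\mathsf N_a=pI+J_v .
\]
The vertices are the pairs $(\ell,a)$ and $(y,a)$, where $\ell$ is a line, $y$ is a point and $a\le4$. They form four line layers and four point layers. Join $(\ell,a)$ to $(y,b)$ in two cases: when $a\ne b$ and $\mathsf N_a(\ell,y)=1$, and when $a=b$ and $\mathsf N_a(\ell,y)=0$. Every vertex has degree $v+2\kappa$.

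{\it Step 2: the open-loop algebra.} For the $a$-th line layer $\alpha$, put $U_\alpha=p^{-1/2}(\mathsf N_a-\kappa J_v/v)$. For a point layer $\alpha$, put $U_\alpha=I-J_v/v$. In all cases
\[
U_\alpha^\top U_\alpha=U_\alpha U_\alpha^\top=I-J_v/v,\qquad U_\alpha J_v=J_vU_\alpha=0 .
\]
For $8\times8$ matrices $s$ and $t$, let $\Phi(s,t)$ have the blocks $s_{\alpha\beta}J_v/v+t_{\alpha\beta}U_\alpha U_\beta^\top$. Then $\Phi(I,I)=I$ and $\Phi(s,t)\Phi(s',t')=\Phi(ss',tt')$.

Let $w=J_2-I_2$, which exchanges lines and points, and let
\[
\mathcal S=\spn\{I_2,w\}\otimes\spn\{I_4,J_4\}.
\]
Then $\mathcal E=\Phi(\mathcal S,\mathcal S)$ is an $8$-dimensional algebra of symmetric matrices. The adjacency matrix is $\mathsf A=\Phi(s_0,t_0)$, where
\[
s_0=w\otimes\big(\kappa J_4+(v-2\kappa)I_4\big),\qquad t_0=\sqrt p\;w\otimes(J_4-2I_4).
\]
The eigenvalues of $s_0$ are $\pm(v+2\kappa)$ and $\pm(v-2\kappa)$. Those of $t_0$ are $\pm2\sqrt p$. These six numbers are distinct, so
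\[
\R[H]=\Phi(\mathcal S,0)+\spn\{I,\mathsf A\},\qquad\dim\R[H]=6 .
\]
The degree is a simple eigenvalue of $\mathsf A$, so the graph is connected.

We check that $\mathcal E$ is closed under entrywise products with $\R[H]$.
\begin{itemize}
\item For $\Phi(\mathcal S,0)$, this holds because $\mathcal S$ is closed under $\circ$.
\item For $I$, it holds because every element of $\mathcal E$ has constant diagonal.
\item For $\mathsf A$, split the pairs $\{(\ell,a),(y,b)\}$ into four classes, according to whether $a=b$ and to the value of $\mathsf N_a(\ell,y)$. The indicators of these classes lie in $\mathcal E$. Every element of $\mathcal E$ is constant on each class, and $\mathsf A$ is the sum of two of the indicators.
\end{itemize}
Hence $\cO\subset\mathcal E$ and $\dim\cT_o\le8\cdot6\cdot8=384$. The vectors in $\dg\cO$ are constant, so Theorem \ref{closure} gives (i).

{\it Step 3: the coherent algebra.} The four class indicators are entrywise products of $\mathsf A$ or $J-\mathsf A$ with elements of $\Phi(\mathcal S,0)$, so they lie in $\cC$. Let $\mathsf R_0$ and $\mathsf R_1$ be those with $\mathsf N_a(\ell,y)=1$, for $a=b$ and for $a\ne b$ respectively.

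The product $\mathsf R_0\mathsf R_1$ is supported on pairs of distinct layers of the same kind. Between $(y,a)$ and $(y',b)$, its entry is $p\delta_{yy'}+1$. Between $(\ell,a)$ and $(\ell',b)$, its entry is $|\sigma_a^{-1}\ell\cap\sigma_b^{-1}\ell'|$. The permutations $\sigma_a$ and $\sigma_b$ together move at most nine points. So the last number is at least $p-8\ge11$ if $\ell=\ell'$, and at most $10$ otherwise. Selecting the entries above $10$ shows that $\cC$ contains the $0$--$1$ matrix $\mathsf M$ that joins distinct copies of the same point or line.

Call a set of vertices {\it definable} if its diagonal indicator matrix lies in $\cC$. Level sets of the diagonal of an element of $\cC$ are definable. If $\mathsf S$ is definable and $b\in\cC$, then the level sets of the vector $b\mathbf 1_{\mathsf S}$ are definable, because this vector is the diagonal of $b\operatorname{diag}(\mathbf 1_{\mathsf S})J$.

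The diagonal entry of $(\mathsf R_0\mathsf M)^2$ at $(y,a)$ is
\[
\sum_{b\ne a}\#\{\ell:\sigma_ay\in\ell,\ \sigma_by\in\ell\}.
\]
It equals $3$ if $y\in\mathsf S_a$, and it is larger otherwise. At every line vertex the diagonal entry is at least $33$. So $\mathsf S=\{(y,a):y\in\mathsf S_a\}$ is definable.

The vector $\mathsf R_0\mathbf 1_{\mathsf S}$ vanishes at point vertices, and equals $|\ell\cap\mathsf S_a|$ at $(\ell,a)$. It takes the value $a+1$ only at $(\ell_a,a)$, so this vertex is a definable singleton. Applying $\Phi(I,0)$ shows that each line layer is definable. Applying $\mathsf M$ then shows that all sixteen vertices $(\ell_a,b)$ are definable singletons.

For each $b$, the relation $\mathsf R_0$ makes the two layers with index $b$ into a copy of the plane. The common point of two definable lines is definable, and so is the line through two definable points. The definable singletons therefore form a subplane, as they include four lines in general position. A plane over a prime field has no proper subplane. Hence $e_ie_i^\top\in\cC$ for every $i$, and $e_ie_j^\top=e_ie_i^\top Je_je_j^\top\in\cC$ for all $i,j$.

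Thus $\cC=\R^{N\times N}$, the space $\cT_c$ contains every array, and no two agents are WL-equivalent. Theorem \ref{costs}(iii) completes the proof.
\end{proof}

\section{Conclusion}

We have determined the exact size of the direct method for LQ games with private and common multiplicative noise on a network. The fifth matrix of Si and Shi comes from an entrywise product. Repeating that product generates the algebra $\cO$ for open-loop equilibria and the coherent algebra for closed-loop equilibria. These algebras determine the smallest decoupling forms and decide which agents always pay the same cost.

Three questions remain open: (i) whether scalar states already give the closed-loop lower bound; (ii) whether constant coefficients in a fixed state dimension suffice for minimality, since our proof uses time dependence; (iii) how the reduced systems behave as $N\to\infty$ along networks with bounded $\dim\cO$.

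\end{document}
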